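# IMPLICIT MAPS WITH ALMOST LINEAR PREDERIVATIVES AND NO LOCAL CONTINUOUS SELECTION

Claude

*Autonomous unpublished manuscript*

Consider a metrizable space $P$, Banach spaces $X$ and $Y$, a continuous map $f:P\times X\to Y$ with $f(p_0,x_0)=0$, and its implicit map
$$G(p):=\{x\mid f(p,x)=0\}.$$
Suppose that the norm of $Y$ is Fréchet smooth and that, near $(p_0,x_0)$, the maps $f(p,\cdot)$ have prederivatives in the sense of P. H. Sach [12] with Banach constants at least $\gamma>0$. N. D. Yen [14] proved that $G$ then has a lower semicontinuous localization. It is pseudo-Lipschitz if $P$ is a Banach space and $f$ is Lipschitz in $p$. The classical implicit function theorem gives more, namely a continuous selection of $G$ near $p_0$. The familiar equation $z^2/|z|=p$ in the complex plane shows that general prederivatives cannot give this. We ask what happens when they are almost linear, that is, of the form $Ah+e\|h\|\overline B_Y(0,1)$ with $A$ linear and $e\le\kappa$.

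The first part of the paper shows that no positive $\kappa$ is small enough for all $P$. For $P=\mathbb R^n$, $n\ge3$, we construct one Lipschitz equation in finitely many unknowns which has no continuous solution on any neighbourhood of $p_0$. The construction works for $\gamma<(n-2)\kappa$ in the maximum norm, and for $\gamma^2<2(n-2)\kappa^2$ in the Euclidean norm.

The second part shows that these bounds are optimal up to an additive constant. For $m$ scalar equations and $\dim P\le n$, a local continuous selection exists if $\gamma>(n+3m-1)\kappa$. When $X$ is a separable Hilbert space, $\gamma^2>2(n+3m-1)\kappa^2$ suffices. Thus, for one equation, the critical value of $\gamma/\kappa$ lies between $n-2$ and $n+2$ in the class of Banach spaces, and between $\sqrt{2n-4}$ and $\sqrt{2n+4}$ in the class of separable Hilbert spaces. We do not locate it within these intervals, and we claim no optimality when $m$ is comparable with $n$.

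Earlier selection theorems include those of Bartle and Graves [2], Dontchev [4], Arutyunov, Izmailov and Zhukovskiy [1], and Ekeland and Séré [6]. For nonlinear equations they use strict approximations, Clarke Jacobians, or approximate right inverses which remain valid at nearby points. Our hypothesis, like Yen's, is imposed at each point separately, and this is why the dimension of $P$ matters. Both proofs reduce $n$ parameters to a question in dimension about $n/2$, by a product of cohomology classes in the example and by the Freudenthal theorem in the existence proof.

## 1. PRELIMINARIES

1\. A bounded linear map $A$ *approximates* $g$ at $x$ *with error* $e$ if
$$\limsup_{h\to0}\frac{\|g(x+h)-g(x)-Ah\|}{\|h\|}\le e .$$
This is essentially $\varepsilon$-Fréchet differentiability (see [3]). The Banach constant of $A$ is $C(A)=\inf_{\|y^*\|=1}\|A^*y^*\|$.

**DEFINITION 1.1.** Let $\gamma>0$ and $\kappa\ge0$. A map $g$ satisfies $L(\gamma,\kappa)$ on an open set if at each point of the set it is approximated by some $A$, with some error $e\in[0,\kappa]$, such that $C(A)\ge\gamma+e$.

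*Remark 1.1.* In this case $h\mapsto Ah+e\|h\|\overline B_Y(0,1)$ is a prederivative of $g$ in the sense of [12, 14], with Banach constant $C(A)-e\ge\gamma$.

2\. The *slope* of a real function $\varphi$ on a set $Z$ at $z\in Z$ is
$$|\nabla_Z\varphi|(z)=\limsup_{Z\ni x\to z}\frac{(\varphi(z)-\varphi(x))_+}{\|x-z\|},$$
taken to be $0$ at isolated points.

**LEMMA 1.1**, [5]. *Let $\varphi$ be continuous and bounded below on a complete metric space. For every $z$ and $\eta>0$ there is $z'$ with $\varphi(z')\le\varphi(z)$ which minimizes $\varphi+\eta\,d(\cdot,z')$.*

The next statement is a case of the fuzzy sum rule.

**LEMMA 1.2**, [11, Theorem 2.33]. *Let $Z$ be locally closed in a Hilbert space, let $\varphi$ be continuous, and let $|\nabla_Z\varphi|(z_0)<c$. Then there are $z\in Z$, arbitrarily near $z_0$, and $\xi$ with $\|\xi\|<c$ such that*
$$\varphi(z+h)\ge\varphi(z)+\langle\xi,h\rangle-o(\|h\|)\qquad(z+h\in Z).\tag{1.1}$$

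3\. Dimension means covering dimension. A space is $j$-*connected* if it is nonempty and all spheres of dimension at most $j$ in it are null-homotopic. A pair $(U,V)$ is $k$-connected if every map of a finite simplicial pair $(K,K_0)$, $\dim K\le k$, into $(U,V)$ can be deformed into $V$ relative to $K_0$.

We use the following facts [7].

- If $(U,V)$ is $k$-connected, the space of paths in $U$ from a given point to $V$ is $(k-1)$-connected.
- The join of two $j$-connected spaces is $(2j+2)$-connected.
- If $H$ is $j$-connected, $j\ge0$, then $H\to\Omega^m\Sigma^mH$ has $2j$-connected homotopy fibres (Freudenthal).

**LEMMA 1.3**, [10]. *Let $Q$ be metrizable with $\dim Q\le d$. Let $\Phi$ be a set-valued map from $Q$ to a Banach space $E$, with open graph and $(d-1)$-connected values. Then every continuous selection of $\Phi$ on a closed, possibly empty, subset extends to a continuous selection on $Q$.*

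Michael's Theorem 1.2 in [10] gives this conclusion for l.s.c. maps into a complete metric space whose values are closed, $(d-1)$-connected and equi-$LC^{d-1}$. Apply it to $q\mapsto\{q\}\times\Phi(q)$. As target take an open subset of $\widehat Q\times E$ whose trace on $Q\times E$ is the graph, where $\widehat Q$ is the completion of $Q$. For selections of maps with open graph see also [13].

Put $I=[-1,1]^m$. A map $v:I\to\mathbb R^m$ has *degree one* if its restriction to $\partial I$ avoids $0$ and is homotopic in $\mathbb R^m\setminus\{0\}$ to the inclusion. The next lemma adapts to open graphs the stable obstruction theory for sections of fibrations (see [9]).

**LEMMA 1.4.** *Let $P$ be metrizable with $\dim P\le2j+1$, $j\ge0$. Let $H$ be a set-valued map from $P$ to a Banach space $E$, with open graph and $j$-connected values. Suppose that $h:P\times I\to E$ and $v:P\times I\to\mathbb R^m$ are continuous, each $v(p,\cdot)$ has degree one, and $h(p,w)\in H(p)$ whenever $v(p,w)=0$. Then $H$ has a continuous selection.*

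*Proof.* The open set
$$J(p)=(H(p)\times\mathbb R^m)\cup(E\times(\mathbb R^m\setminus\{0\}))$$
has the homotopy type of the join $H(p)*S^{m-1}\simeq\Sigma^mH(p)$. Let $\widetilde E$ be the Banach space of continuous maps $(g,g'):I\to E\times\mathbb R^m$ with $g'|_{\partial I}=0$. Let $\widetilde H(p)\subset\widetilde E$ consist of those for which $(g,g'+v(p,\cdot))$ takes values in $J(p)$. The map $\widetilde H$ has open graph and has the selection $b(p)=(h(p,\cdot),0)$.

Since $E$ is contractible and $v(p,\cdot)$ has degree one, $\widetilde H(p)$ is homotopy equivalent to the space of fillings of $S^{m-1}$ in $H(p)*S^{m-1}$, that is, to $\Omega^m\Sigma^mH(p)$. The inclusion $\iota:H(p)\to\widetilde H(p)$, $\iota(x)=(x,0)$, sends $x$ to the cone with vertex $x$. It is therefore the Freudenthal map.

The homotopy fibre of $\iota$ over $b(p)$ is the set of pairs $(x,\omega)$, with $x\in H(p)$ and $\omega$ a loop at $0$ in $\widetilde E$, such that
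$$(1-\tau)b(p)+\tau\iota(x)+\omega(\tau)\in\widetilde H(p)\qquad(0\le\tau\le1).$$
These sets are $2j$-connected and form an open graph. Lemma 1.3 completes the proof. ∎

4\. A nondegenerate quadratic form, or critical point, has *type* $(i,j)$ if it has $i$ negative and $j$ positive squares. We use the Morse lemma (also with a parameter), isotopy extension and the disc theorem [8]. In particular:

- An orientation preserving diffeomorphism of $\mathbb R^N$ agrees on any given ball with a compactly supported one.
- Near a nondegenerate critical point $x_0$, a function can be brought to the form $\mathrm{const}+Q(x-x_0)$, for any prescribed $Q$ of the same type, by an isotopy supported arbitrarily near $x_0$.

## 2. IMPLICIT MAPS WITHOUT LOCAL CONTINUOUS SELECTIONS

In this section the spaces of unknowns carry either the maximum norm ($q=1$) or the Euclidean norm ($q=2$). Linear forms thus carry the $\ell_q$ norm.

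**THEOREM 2.1.** *Let $n\ge3$, $a=\lfloor(n-1)/2\rfloor$ and $0<\gamma<2a^{1/q}\kappa$. For all large $N$ there is a Lipschitz function $f:\mathbb R^n\times\mathbb R^N\to\mathbb R$ such that*

1. *every $f(p,\cdot)$ satisfies $L(\gamma,\kappa)$ on $\mathbb R^N$, and $f(0,\cdot)$ is linear;*
2. *the equation $f(p,x(p))=0$ has no continuous solution on any neighbourhood of $0\in\mathbb R^n$.*

Note that $2a\ge n-2$, and that $f$ satisfies all the hypotheses of Theorems 2.1 and 3.1 of [14]. We first build saddle points which almost linear prederivatives do not detect.

**DEFINITION 2.1.** A function is $(\theta,M)$-*steep* if at every point it either has a derivative of norm at least $\theta$, or is approximated with error $1$ by a form of norm at least $M$.

A *saddle of type* $(i,j)$ is a function $Q+e$ on $\mathbb R^{i+j}$, where $Q$ is a quadratic form of type $(i,j)$ and $e$ is Lipschitz with compact support. A number $\theta\ge0$ is *attainable* for $(i,j)$ if $(\theta,M)$-steep saddles of this type exist for every $M$. The supremum of such numbers is denoted by $\theta(i,j)$.

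Clearly $0$ is attainable and $\theta(i,j)=\theta(j,i)$. Steepness is preserved by the rescaling $g\mapsto\lambda g(\cdot/\lambda)$.

**LEMMA 2.1.** *If $i,j\ge1$, $\alpha_\pm>0$ and $\alpha_-+\alpha_+=2$, then*
$$\theta(i,j)^q\ge\min\{\theta(i-1,j)^q+\alpha_-^q,\ \theta(i,j-1)^q+\alpha_+^q\}.$$

*Proof.* Fix $M$ and $0<\delta<\min\alpha_\pm$. Take attainable numbers $\theta_-,\theta_+$ and $(\theta_\pm,M)$-steep saddles $S_\pm=Q_\pm+e_\pm$, where $S_-$ has type $(i-1,j)$ and $S_+$ has type $(i,j-1)$. Put
$$\theta=\min_\pm\big(\theta_\pm^q+(\alpha_\pm-\delta)^q\big)^{1/q}.$$

*Step 1: a cancelling pair of critical points.* Choose $\beta\in C_c^\infty(\mathbb R)$ with the following properties:

- $-\alpha_-\le\beta\le\alpha_+$;
- $\beta(\sigma)=-\sigma\beta_0(\sigma)$, with $\beta_0\ge0$ smooth and $\sigma\beta_0'(\sigma)\le0$;
- $H(\sigma)=\sigma+\beta(\sigma)$ has exactly two critical points $-\delta<\sigma_+<0<\sigma_-<\delta$, both nondegenerate, and $\pm H(\sigma_\pm)>\alpha_\pm-\delta$.

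To obtain it, let $-\beta$ start from $0$ linearly with a large slope, rise concavely to its maximum $\alpha_-$ at $\delta/2$, and then decrease to $0$. Arrange that $\beta''\neq0$ where $\beta'=-1$. Treat $\beta(-\sigma)$ in the same way, with the same initial slope and maximum $\alpha_+$.

Write points of $\mathbb R^{i+j}$ as $(r,z)$, with $z=(s,w)$ and $w\in\mathbb R^{i+j-2}$. Let $Q_0(w)$ have type $(i-1,j-1)$. Let $\chi(w)$ be a smooth, radially nonincreasing cutoff, equal to $1$ near $0$, with $2|\nabla\chi|<|\nabla Q_0|$ for $w\ne0$. Set
$$B(z)=s+b(z),\qquad b(z)=\chi(w)\beta(s-Q_0(w)).$$
Then $b$ has compact support. With $\sigma=s-Q_0(w)$ we have $B=\sigma+\chi(w)\beta(\sigma)+Q_0(w)$. Hence the only critical points of $B$ are $z_\pm=(\sigma_\pm,0)$. They have the types of $Q_\pm$, and $|B(z_\pm)|>\alpha_\pm-\delta$.

*Step 2: the cone over this pair is a saddle.* Put $g_0(r,z)=rB(z/r)$ for $r>0$, and $g_0=s$ for $r\le0$. Off the origin, $g_0$ is smooth and has no critical points, since $B(z_\pm)\ne0$. We modify it so that it becomes quadratic at infinity.

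Take smooth nondecreasing functions $\rho>0$ and $\mu$ of $r$, with $\rho=r$ and $\mu=1$ for $r\ge1$, and $\mu=0$ for $r\le0$. The smooth function $g_1=s+\mu\rho\,b(z/\rho)$ equals $g_0$ outside a compact set. In the coordinates $r$, $\sigma=s-Q_0(w)/\rho$, $v=w/\sqrt\rho$ we have, for $\varepsilon>0$,
$$g_1-\varepsilon r\sigma=\sigma k+Q_0(v),\qquad k=1-\varepsilon r-\mu\,\chi(v/\sqrt\rho)\,\beta_0(\sigma/\rho).$$
The three factors of the last term are nonnegative and nondecreasing in $r$, so $\partial_rk\le-\varepsilon$. Thus $(k,\sigma,v)$ are global coordinates. Consequently $g_1-\varepsilon r\sigma=Q\circ\Phi$, with $Q$ of type $(i,j)$ and $\Phi$ a diffeomorphism. After composing with a reflection, $\Phi$ preserves orientation. For small $\varepsilon$, the point $\Phi^{-1}(0)$ lies on the segment $0<r<1$, $z=0$.

Let $\zeta$ be smooth, equal to $0$ near the origin and to $1$ outside the unit ball. Let $D$ be a closed round ball whose interior contains the closed unit ball and the support of $g_1-g_0$. For small $\varepsilon$, the function $g_0-\varepsilon\zeta r\sigma$ has no critical points in $D\setminus\{0\}$. Continue it outside $D$ by $Q\circ\Phi'$, where $\Phi'$ is a compactly supported diffeomorphism equal to $\Phi$ near $D$. The resulting function $g$ has no critical points off the origin.

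Next take an isotopy $\phi_\tau$, $\phi_0=\mathrm{id}$, supported near $z_\pm$, such that $\widetilde B=B\circ\phi_1$ satisfies $|\widetilde B-B|<\delta$ and
$$\widetilde B(u)=B(z_\pm)+Q_\pm(u-z_\pm)$$
on disjoint open neighbourhoods $O_\pm\subset\{\|u\|<\delta\}$ of $z_\pm$. For $r>0$, compose $g$ with $(r,z)\mapsto(r,r\phi_{\tau(r)}(z/r))$, where $\tau=1$ near $0$ and $\tau=0$ for $r\ge1$. Extended by the identity, this map is a diffeomorphism off the origin.

Let $\widetilde B-s$ be supported in $\{\|z\|<R\}$. After rescaling, we have a function $g$ such that:

- off the origin, $g$ is smooth and has no critical points;
- outside a compact set, $g$ is a quadratic form of type $(i,j)$;
- for $|r|\le4$ and $\|z\|\le6R$, $g$ equals $r\widetilde B(z/r)$ if $r>0$, and $s$ if $r\le0$.

*Step 3: insertion of $S_\pm$.* Let $\Lambda$ be large. Choose a smooth $l(r)$ with $l=r/\Lambda$ near $0$, $l=r$ for $r\ge1$, and $1/\Lambda\le l'\le2$. Fix a smooth $\nu(r)\in[0,1]$, equal to $1$ for $r\le1$ and to $0$ for $r\ge2$. On $T=\{0<r<3,\ \|z\|<5R\}$ put $u=z/l$ and
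$$S(r,z)=\Lambda l\,\widetilde B(u)+\nu\,\frac l\Lambda\sum_\pm e_\pm\big(\Lambda(u-z_\pm)\big).$$
Elsewhere put $S=\Lambda g$. The two definitions agree near $\partial T\setminus\{0\}$, and $S$ is locally Lipschitz. So $S$ is a saddle of type $(i,j)$. We examine three kinds of points.

(i) *The origin.* Near it, $S-\Lambda s$ vanishes for $r\le0$ and lies in $r[-\alpha_--2\delta,\alpha_++2\delta]$ for $r>0$. Hence $\Lambda s+\frac12(\alpha_+-\alpha_-)r$ approximates $S$ with error $1+2\delta$. This form has norm at least $\Lambda$.

(ii) *Other points outside $T$, and points of $T$ with $u\notin O_-\cup O_+$.* Here $S$ is smooth, and $\nabla S=\Lambda\nabla g$ or $\nabla_zS=\Lambda\nabla\widetilde B(u)$, respectively. These gradients tend to infinity with $\Lambda$, uniformly.

(iii) *Points of $T$ with $u\in O_\pm$.* With $v=\Lambda(u-z_\pm)$ we have
$$S=\Lambda lB(z_\pm)+\frac l\Lambda(Q_\pm+\nu e_\pm)(v).$$
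If $v$ lies outside a large ball independent of $\Lambda$, then $S$ is smooth and $\nabla_zS=\nabla Q_\pm(v)$ has norm at least $\theta$.

Let $v$ lie in that ball. Let $A$ be a form given by the steepness of $S_\pm$ at $v$, with error $e\in\{0,1\}$. Such forms are uniformly bounded, because $S_\pm$ is locally Lipschitz. For $r<1$, the chain rule shows that $S$ is approximated with error $(1+2\delta)e$ by
$$A\,dz+\Lambda l'\Big(B(z_\pm)-\frac{Au}\Lambda+\frac{S_\pm(v)}{\Lambda^2}\Big)dr ;$$
here we use $\|dz-l'u\,dr\|\le(1+2\delta)\|(dr,dz)\|$. For large $\Lambda$ the coefficient of $dr$ has modulus at least $\alpha_\pm-\delta$. The form therefore has norm at least $\theta$ if $e=0$, and at least $M$ if $e=1$. For $r\ge1$ the same computation gives error $1+2\delta$ and a coefficient $\Lambda B(z_\pm)+O(1)$ of $dr$, whose modulus exceeds $M$.

Dividing $S$ by $1+2\delta$, and recalling that $M$ was arbitrary, we find that $\theta/(1+2\delta)$ is attainable. Let $\delta\to0$. ∎

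*Proof of Theorem 2.1.* We may assume that $\kappa=1$ and, ignoring one parameter if necessary, that $n=2a+1$.

*Step 1: choice of $N$.* Fix $\eta\in(0,2)$ with $a(2-\eta)^q>\gamma^q$. We claim that for each $k\ge0$ there is $b_k\ge1$ such that
$$\theta(i,j)^q\ge k(2-\eta)^q\qquad(i\ge k,\ j\ge b_k).$$
This is clear for $k=0$. For $i\ge k$ and $j\ge b_{k-1}$, Lemma 2.1 gives
$$\theta(i,j)^q\ge\min\{k(2-\eta)^q,\ \theta(i,j-1)^q+\eta^q\},$$
and the claim follows by iteration in $j$.

Take $N=d+1\ge\max(2b_a,2a+1)$. By symmetry, $(\gamma,\gamma+1)$-steep saddles exist for all types $(i,j)$ with $i,j\ge a$ and $i+j=N$. From now on "steep" refers to these constants. A steep function satisfies $L(\gamma,1)$.

*Step 2: a smooth function on $\mathbb R\times\mathbb T^d$.* Here $\mathbb T=\mathbb R/\mathbb Z$. Choose $\beta\in C_c^\infty(\mathbb R)$ so that $H=\sigma+\beta$ has exactly two critical points $\sigma_+<\sigma_-$, both nondegenerate, with $\pm H(\sigma_\pm)>3$. Choose a smooth $\chi$, equal to $1$ on $[-1,1]$ and supported in some $(-R,R)$, with $\sup|\chi'|\sup|\beta|<1$.

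At each critical point of the Morse function $\sum\sin^2\pi u_i$ on $\mathbb T^d$, the value equals the index. Composing with an increasing diffeomorphism of $\mathbb R$, we obtain a Morse function $\psi$ whose critical values lie

- below $-R$ for indices less than $a$;
- in $(-1,1)$ for indices from $a$ to $d-a$ (the *middle* points);
- above $R$ for indices greater than $d-a$.

Put
$$g_1(s,u)=\sigma+\psi(u)+\chi(\psi(u))\beta(\sigma),\qquad\sigma=s-\psi(u).\tag{2.1}$$
For fixed $\sigma$, the right side has positive derivative in $\psi$. So the critical points of $g_1$ are given by $\sigma=\sigma_\pm$ with $u$ a middle point. They are nondegenerate, and their types $(i,j)$ satisfy $i,j\ge a$. Also $g_1=s$ outside a compact set.

*Step 3: the obstruction.* Fix $C>1+\max|\sigma_\pm|+\sup|g_1-\sigma|$. We claim that no continuous map $(s,u):\mathbb T^{2a}\times[-1,1]\to\mathbb R\times\mathbb T^d$ satisfies
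$$|g_1(s(t,c),u(t,c))-Cc|<1,\qquad u(\cdot,0)\text{ homotopic to }t\mapsto(t,0).\tag{2.2}$$

Suppose that one does. By approximation we may take it smooth. By Morse theory, some neighbourhoods of $\{\psi\le-1\}$ and $\{\psi\ge1\}$ have no cohomology in degree $a$. Hence the classes of $du_1\wedge\dots\wedge du_a$ and $du_{a+1}\wedge\dots\wedge du_{2a}$ contain closed forms vanishing on $\{\psi\le-1\}$ and $\{\psi\ge1\}$, respectively. Let $\omega_1,\omega_2$ be their pullbacks by $u$.

If $c\le0$ and $\sigma=\sigma_+$, then $g_1<1$, which forces $\psi<-1$ by (2.1). So $\omega_1$ vanishes near such points, and
$$\omega_1'=\mathbf 1_{\{\sigma>\sigma_+\}}\,\omega_1$$
is a smooth closed form on $\mathbb T^{2a}\times[-1,0]$. It vanishes at $c=-1$ by the choice of $C$. Hence it is exact on $\mathbb T^{2a}\times\{0\}$. The same argument on $\mathbb T^{2a}\times[0,1]$ shows that $\omega_2'=\mathbf 1_{\{\sigma<\sigma_-\}}\omega_2$ is exact on $\mathbb T^{2a}\times\{0\}$. Therefore
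$$\int_{\mathbb T^{2a}\times\{0\}}(\omega_1-\omega_1')\wedge(\omega_2-\omega_2')=\int_{\mathbb T^{2a}\times\{0\}}\omega_1\wedge\omega_2=1 .$$
But the factors on the left are supported in the disjoint sets $\{\sigma\le\sigma_+\}$ and $\{\sigma\ge\sigma_-\}$. This contradiction proves the claim.

*Step 4: a path of steep functions.* Consider the functions $\sigma+\psi(u)+\zeta(u)\mu\beta(\sigma/\mu)$. Start from $\zeta=\chi\circ\psi$ and $\mu=1$, and decrease $\mu$ to a small $\mu_0>0$. Then move $\zeta$ linearly to a cutoff which equals $1$ near the middle points and is supported in small disjoint discs around them.

Throughout, $\nabla\zeta$ vanishes on a fixed neighbourhood of the critical set of $\psi$. So, if $\mu_0$ is small enough, no new critical points appear and the old ones stay nondegenerate. We obtain a smooth path of Morse functions $g_\lambda$, $0\le\lambda\le1$, equal to $s$ outside a fixed compact set, such that $g_0-s$ is supported in small disjoint balls.

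At each critical point $x_l$ of $g_0$, choose a steep saddle $Q_l+e_l$ of the same type. The Morse lemma with a parameter and isotopy extension give a smooth path of compactly supported diffeomorphisms $\Psi_\lambda$, isotopic to the identity, with two properties. First, $\Psi_0$ is supported in those balls. Second, $g_\lambda\circ\Psi_\lambda=\mathrm{const}+Q_l(x-x_l)$ on a fixed neighbourhood of each $x_l$. Put
$$f_\lambda(x)=\Lambda\,g_\lambda(\Psi_\lambda(x))+\Lambda^{-1}\sum_le_l(\Lambda(x-x_l)).$$
Near $x_l$ this is a constant plus a rescaled steep saddle. Elsewhere its gradient tends to infinity with $\Lambda$, uniformly in $\lambda$. Fix $\Lambda$ so large that every $f_\lambda$ is steep and
$$|\Lambda^{-1}f_1-g_1\circ\Psi_1|<1.\tag{2.3}$$

The function $f_0-\Lambda s$ is a sum of Lipschitz functions supported in the disjoint balls. For $-1<\lambda<0$, define $f_\lambda$ by rescaling each summand by the factor $1+\lambda$ about the centre of its ball. Put $f_{-1}=\Lambda s$. All these functions are steep, and $f_\lambda(x)$ is Lipschitz in $(\lambda,x)$. We regard them as periodic functions on $\mathbb R^N$.

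*Step 5: the equation.* The torus $\mathbb T^{2a}$ embeds as a hypersurface in $\mathbb R^{n}$. We may thus embed $\mathbb T^{2a}\times[-2,2]$ smoothly in $\{1<|p|<2\}$. For $p=(t,c)$ in this collar put
$$f^*(p,s,u)=f_{\lambda(c)}(s,u+(t,0))-\Lambda C\nu(c).$$
Here $\lambda(c)=\min(1,3-2|c|)$, and $\nu$ is Lipschitz with $\nu(c)=c$ on $[-1,1]$ and $\nu(\pm2)=0$. For all other $p$ put $f^*=\Lambda s$. Finally, let $f(0,s,u)=\Lambda s$ and
$$f(p,x)=2^{-j}f^*(2^jp,2^jx)\qquad(2^{-j}\le|p|\le2^{1-j},\ j\in\mathbb Z).$$
This function is Lipschitz and has property 1.

A continuous solution near $p=0$ would give, by rescaling, a continuous solution $(s,u)$ of $f^*=0$ on the collar, with $u$ taking values in $\mathbb R^d$. By (2.3), the map $\Psi_1(s,u+(t,0))$ would satisfy (2.2). This is impossible by Step 3. ∎

*Remark 2.1.* Adjoining new unknowns $x_2',\dots,x_m'$ and the equations $(\gamma+\kappa)x_i'=0$ gives the same example with any number $m$ of equations.

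## 3. EXISTENCE OF LOCAL CONTINUOUS SELECTIONS

**THEOREM 3.1.** *Let $P$ be metrizable with $\dim P\le n$, $n\ge1$, and let $\dim Y=m$, $1\le m<\infty$. Let $B$ be an open neighbourhood of $x_0$ in the Banach space $X$. Let $f:P\times B\to Y$ be continuous with $f(p_0,x_0)=0$, and let every $f(p,\cdot)$ satisfy $L(\gamma,\kappa)$ on $B$. Suppose that either*

*(a) $\gamma>(n+3m-1)\kappa$, or*

*(b) $X$ is a separable Hilbert space and $\gamma^2>2(n+3m-1)\kappa^2$.*

*Then there is a continuous map $x(\cdot)$ on a neighbourhood of $p_0$ with $x(p_0)=x_0$ and $f(p,x(p))=0$.*

We first study descent of $k$-dimensional families for a continuous function $\varphi:X\to[0,\infty)$.

**DEFINITION 3.1.** We say that $\varphi$ has *property (D)* on an open set $U$ if, for each $z\in U$ with $\varphi(z)>0$, there are $\delta>0$ and a nonempty open set of vectors $a$, $\|a\|<1$, such that
$$\varphi(x+\tau a)\le\varphi(x)+2\kappa\|x-z\|-\gamma\tau\qquad(\|x-z\|<\delta,\ 0\le\tau<\delta).\tag{3.1}$$
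An open set $U$ is a $c$-*trap* if every nonempty relatively closed $Z\subset U$ has a point where $|\nabla_Z\varphi|\le c$.

By Lemma 1.1, $X$ is a $c$-trap for every $c>0$. Unions of $c$-traps are $c$-traps. Both notions are preserved when $\varphi$ is replaced by $(\varphi-\ell)_+$, $\ell\ge0$. Moreover, if $U$ is a $c$-trap and $0\le b\le c$, then
$$U\cap\{\varphi+b\|\cdot-z\|<\rho\}\ \text{ is a }c\text{-trap}.\tag{3.2}$$
To see this, put $\psi=\varphi+b\|\cdot-z\|$, let $Z$ be relatively closed in the set (3.2), and take $x_1\in Z$. The set $Z'=Z\cap\{\psi\le\psi(x_1)\}$ is closed in $U$, so it contains a point $x$ with $|\nabla_{Z'}\varphi|(x)\le c$. For $x'\in Z\setminus Z'$ we have $\varphi(x)-\varphi(x')<b\|x-x'\|$. Hence $|\nabla_Z\varphi|(x)\le c$.

**LEMMA 3.1.** *Let $k\ge0$ and $c>0$. Suppose that $c+2k\kappa<\gamma$, or that $X$ is a separable Hilbert space and $c^2+4k\kappa^2<\gamma^2$. If $\varphi$ has property (D) on a $c$-trap $U$, then $(U,U\cap\{\varphi<\varepsilon\})$ is $k$-connected for every $\varepsilon>0$.*

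*Proof.* We use induction on $k$. Choose $c<c_1<c'<\gamma$. If $k\ge1$, require also that $c'$ satisfy the hypothesis for $k-1$, and that $c'>c_1+2\kappa$ in the first case, $c'^2>c_1^2+4\kappa^2$ in the second.

Put $V=U\cap\{\varphi<\varepsilon\}$. Consider the $c'$-traps $W$, $V\subset W\subset U$, with the following property: every map of a finite pair $(K,K_0)$, $\dim K\le k$, into $(W,V)$ can be deformed into $V$ within $U$, relative to $K_0$. The set $V$ is one of them. By compactness and Zorn's lemma there is a maximal one, $W$. Suppose that $Z=U\setminus W$ is nonempty.

*Step 1: choice of a point of $Z$.* We find $z\in Z$ and a vector $a$ satisfying (3.1) at $z$, such that
$$\varphi(x)\ge\varphi(z)-c_1\|x-z\|\qquad(x\in Z\text{ near }z).\tag{3.3}$$
If $k\ge1$, we also find $c_2\in(0,c')$ such that, for all small $h$ and small $\tau\ge0$,
$$\varphi(z+h)+c_2\|h\|<\varphi(z)\quad\Longrightarrow\quad z+h+\tau a\in W.\tag{3.4}$$
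Note that (3.1) and (3.3) give $z+\tau a\in W$ for small $\tau>0$.

In the first case, or if $k=0$, take any $z$ with $|\nabla_Z\varphi|(z)\le c$. Then (3.3) holds, and together with (3.1) it yields (3.4) for $c_2=c_1+2\kappa$.

In the Hilbert case with $k\ge1$, let $E=\{z\in Z\mid|\nabla_Z\varphi|(z)<c_1\}$, a nonempty set. The pairs $(a,\delta)$ in (3.1) can be taken from a countable family, and for a fixed pair the condition on $z$ is closed. Apply Baire's theorem to the closure of $E$ in $U$. It gives an open set $O\subset U$ meeting $E$, such that one pair $(a,\delta)$ serves all points of $E\cap O$. Near each such point we then have
$$\varphi(x+\tau a)\le\varphi(x)+2\kappa\,d(x,E)-\gamma\tau.\tag{3.5}$$

Put $g=\inf_{Z\cap O}|\nabla_Z\varphi|<c_1$, and let $\eta>0$ be small. Lemma 1.2 gives $z\in Z\cap O$ and $\xi$ satisfying (1.1), with $g\le\|\xi\|<g+\eta<c_1$. In particular $z\in E$ and (3.3) holds. We claim that, for some $c_3<c'$ and all small $h$,
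$$-\langle\xi,h\rangle+2\kappa\,d(z+h,E)\le c_3\|h\|.\tag{3.6}$$
If $g=0$, take $c_3=2\kappa+\eta$.

Let $g>0$, and put $u=-\xi/\|\xi\|$. Below, $C$ denotes constants depending only on $g$, $c_1$ and $\kappa$. Fix a closed ball in $O$, centred at $z$, on which the remainder in (1.1) is at most $\eta\|h\|$. For small $s>0$ put
$$\omega(r)=(g-\eta)\min(r,s)+(c_1-\eta)(r-s)_+ .$$
Apply Lemma 1.1, with constant $\eta/2$ and initial point $z$, to $\varphi+\omega(\|\cdot-z\|)$ on the part of $Z$ in this ball. The resulting point $z+h$ satisfies
$$\omega(\|h\|)\le\|\xi\|\langle u,h\rangle+\eta\|h\|\le(g+2\eta)\|h\|.\tag{3.7}$$
Hence $\|h\|\le(1+C\eta)s$, and $z+h$ is interior to the ball. Its slope is at most $c_1-\eta/2$, so $z+h\in E$. If $\|h\|<s$, its slope would be at most $g-\eta/2$, contrary to the definition of $g$. Thus $\|h\|\ge s$, and (3.7) gives $\langle u,h\rangle\ge(1-C\eta)s$. Consequently
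$$d(z+su,E)\le\|h-su\|\le C\sqrt\eta\,s .$$

Now write an arbitrary small vector as $h=su+h'$ with $h'\perp u$. If $s>0$, the left side of (3.6) is at most
$$c_1s+2\kappa\|h'\|+C\sqrt\eta\,s\le\Big(\sqrt{c_1^2+4\kappa^2}+C\sqrt\eta\Big)\|h\|.$$
If $s\le0$, it is at most $2\kappa\|h\|$. This proves (3.6) for small $\eta$.

Take $c_2\in(c_3,c')$. Under the premise of (3.4), the estimates (3.5) and (3.6) give
$$\varphi(z+h+\tau a)-\varphi(z)-\langle\xi,h+\tau a\rangle<-(c_2-c_3)\|h\|-(\gamma-c_1)\tau .$$
By (1.1), $z+h+\tau a\notin Z$ for small $h$ and $\tau$. This is (3.4).

*Step 2: contraction near $z$.* Fix $R$ such that $\overline B(z,R)\subset U$ and (3.3) holds on this ball. We show that, for some $r\in(0,R)$, every map of a finite complex of dimension at most $k-1$ into $W\cap B(z,r)$ is null-homotopic in $W\cap B(z,R)$. For $k=0$ there is nothing to prove.

Fix a small $\tau_0>0$ and an open ball $B_0\subset W\cap B(z,R)$ centred at $z+\tau_0a$. Choose $\eta>0$ with $\eta+(1+\eta)c_2/c'<1$. For small $t>0$ put
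$$\varphi_t=(\varphi-\varphi(z)+t)_+,\qquad N_t=\{\varphi_t+c'\|\cdot-z\|<(1+\eta)t\}.$$
The sets $N_t$ are neighbourhoods of $z$ whose diameters tend to $0$. By (3.2), $W\cap N_t$ is a $c'$-trap for $\varphi_t$.

By induction, a map of our complex into $W\cap N_t$ can be deformed within this set into $\{\varphi_t<\eta t\}$. There the premise of (3.4) holds, by the choice of $\eta$. If $t$ is small, translation by $\tau a$, $0\le\tau\le\tau_0$, then carries the map within $W\cap B(z,R)$ into $B_0$, where it contracts. Take $r$ with $B(z,r)\subset N_t$.

*Step 3: enlargement of $W$.* Put
$$N=\{\varphi+c'\|\cdot-z\|<\varphi(z)+(c'-c_1)r/2\},\qquad W'=W\cup(N\cap B(z,R)).$$
Then $z\in W'$, and $W'\setminus W\subset B(z,r/2)$ by (3.3). A relatively closed subset of $W'$ either meets $W$ or is relatively closed in the $c'$-trap $N$. Hence $W'$ is a $c'$-trap.

Given a map $(K,K_0)\to(W',V)$ with $\dim K\le k$, subdivide so that each simplex whose image meets $Z$ is mapped into $B(z,r)$. Let $K'$ be the union of these simplices, and let $K''$ consist of those of their faces which are mapped into $W$. Then $\dim K''\le k-1$. By Step 2, the map on $K''$ extends to a map of $K'$ into the nonempty set $W\cap B(z,R)$.

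Join the old map to the new one linearly on $K'$, leaving the rest fixed. This deforms the given map into $W$, within $U$ and relative to $K_0$. So $W'$ contradicts the maximality of $W$. ∎

*Proof of Theorem 3.1.* Put $k=\lfloor(n+3m-1)/2\rfloor$. Then
$$k\ge m,\qquad n\le2(k-m)+1,\qquad n+m\le2(k-m)+3.\tag{3.8}$$
By (a) or (b), some $c>0$ satisfies the numerical hypothesis of Lemma 3.1. Shrink $B$ to a ball and extend $f$ continuously to $P\times X$. Choose coordinates in $Y$ with $\max|y_i|\le\|y\|\le C\max|y_i|$.

*Step 1: spaces of descending paths.* On $B$, each function $\|f(p,\cdot)-y\|$ has property (D) with constants arbitrarily near $\gamma$ and $\kappa$. Indeed, let $f(p,z)\ne y$, take $A$ and $e$ at $z$ from Definition 1.1, and let $y_1$ be the unit vector from $f(p,z)$ towards $y$. For small $\eta>0$, the conditions $\|a\|<1$ and $\|Aa-(\gamma+e-\eta)y_1\|<\eta$ define a nonempty open set. For $x$ near $z$ and small $\tau\ge0$,
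$$\|f(p,x)+\tau Aa-y\|\le\|f(p,x)-y\|-(\gamma+e-O(\eta))\tau,$$
$$\|f(p,x+\tau a)-f(p,x)-\tau Aa\|\le(e+\eta)(2\|x-z\|+\tau).$$
Adding these estimates proves the assertion.

Let $\mathcal E$ be the Banach space of paths $\omega:[0,1]\to X$ with $\omega(0)=0$. For $\rho>\|f(p,x)-y\|$ and $\varepsilon>0$, let $\Pi(p,x,y,\rho,\varepsilon)$ be the set of $\omega\in\mathcal E$ with
$$\max_\tau\big(\|f(p,x+\omega(\tau))-y\|+c\|\omega(\tau)\|\big)<\rho,\qquad\|f(p,x+\omega(1))-y\|<\varepsilon .$$
The map $\Pi$ has open graph. By (3.2) and Lemma 3.1, its values are $(k-1)$-connected provided that $B(x,\rho/c)\subset B$. This proviso is checked in Step 4.

A *transversal* is a continuous family of maps $\sigma_p:I\to X$ such that each $f(p,\sigma_p(\cdot))$ has degree one. Its *size* is
$$|\sigma_p|=\max_{w\in I}\big(\|f(p,\sigma_p(w))\|+c\|\sigma_p(w)-\sigma_p(0)\|\big).$$
Given a transversal over an open set $P_1\subset P$, Steps 2 and 3 produce another one over $P_1$ with
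$$|\sigma_p'|\le\tfrac12|\sigma_p|,\qquad c\|\sigma_p'(0)-\sigma_p(0)\|\le2|\sigma_p|.\tag{3.9}$$

*Step 2: small transversals along the zeros of an auxiliary map.* Choose a continuous $\varepsilon=\varepsilon(p)>0$ with
$$\varepsilon\le\frac{|\sigma_p|}{8C^2},\qquad\varepsilon\le\min_{w\in\partial I}\max_i|f_i(p,\sigma_p(w))| .$$
For $u\in I$, writing $f_i=f_i(p,x)$, define $y=y(p,x,u)$ by
$$y_i=f_i+u_i(\varepsilon+f_i)_+\quad(u_i\le0),\qquad y_i=f_i+u_i(\varepsilon-f_i)_+\quad(u_i\ge0).$$
Put
$$F(p,x,u)=\Pi(p,x,y,\|f(p,x)-y\|+\varepsilon,\varepsilon).$$
Then $0\in F(p,x,0)$, and $\pm y_i\ge\varepsilon$ when $u_i=\pm1$.

For $q=(p,w)\in Q:=P_1\times I$, write $F(q,u)=F(p,\sigma_p(w),u)$. On the closed set
$$Q_i^\pm=\{q\mid\pm f_i(p,\sigma_p(w))\ge\varepsilon\},$$
the set $F(q,u)$ does not depend on $u_i$ as long as $\pm u_i\ge0$. Let $K=\partial I\cup\{u\in I\mid u_m=0\}$, a polyhedron of dimension $m-1$.

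We construct continuous maps $v:Q\to\mathbb R^m$ and $s:Q\times I\to\mathcal E$ such that
$$\pm v_i>0\ \text{ on }Q_i^\pm,\qquad s(q,u)\in F(q,u)\ \text{ if }u\in K\text{ and }v_i(q)u_i\ge0\text{ for all }i.\tag{3.10}$$
Regard $[-1,1]^j$ as the part of $I$ where the later coordinates vanish. Start with $s(q,0)=0$. Suppose that $v_1,\dots,v_j$ and $s$ on $Q\times[-1,1]^j$ have been constructed, with $j<m$.

Let $\mathcal E_j$ be the Banach space of continuous maps $g:[-1,1]^j\times[0,1]\to\mathcal E$ with $g(\cdot,0)=0$. Let $\mathcal A^\pm(q)\subset\mathcal E_j$ consist of those $g$ for which
$$s(q,u)+g(u,\tau)\in F(q,(u,\pm\tau))$$
whenever $(u,\pm\tau)\in K$ and $v_i(q)u_i\ge0$ for $i\le j$. By compactness, the maps $\mathcal A^\pm$ have open graphs.

Their values are $(k-m)$-connected. Indeed, for fixed $q$ the constraint is imposed on a polyhedron $K_1$ of dimension at most $m-1$. To fill an $l$-sphere with $-1\le l\le k-m$, apply Lemma 1.3 on $D^{l+1}\times K_1$, which has dimension at most $k$, keeping the values prescribed on the sphere and at $\tau=0$. Then extend continuously over the unconstrained points.

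Let $\mathcal J(q)$ be the set of triples $(t,g^-,g^+)\in\mathbb R\times\mathcal E_j^2$ such that
$$t\le0\ \Rightarrow\ g^-\in\mathcal A^-(q),\qquad t\ge0\ \Rightarrow\ g^+\in\mathcal A^+(q).$$
The map $\mathcal J$ has open graph. The set $\mathcal J(q)$ is covered by its two open subsets $\{g^\pm\in\mathcal A^\pm(q)\}$. These project by homotopy equivalences onto $\mathcal A^\pm(q)$, and they meet in $\mathbb R\times\mathcal A^-(q)\times\mathcal A^+(q)$. So $\mathcal J(q)$ has the homotopy type of the join and is $(2(k-m)+2)$-connected.

On $Q_{j+1}^\pm$ the constant $(\pm1,0,0)$ is a selection of $\mathcal J$, because $[-1,1]^j\subset K$. Since $\dim Q\le n+m$, Lemma 1.3 and (3.8) extend it to a selection $(v_{j+1},g^-,g^+)$ on $Q$. Setting
$$s(q,(u,\pm\tau))=s(q,u)+g^\pm(q)(u,\tau)$$
completes the induction and proves (3.10).

*Step 3: a continuous choice of one small transversal.* At each $w\in\partial I$, some coordinate of $v(p,w)$ has the same nonzero sign as that coordinate of $f(p,\sigma_p(w))$. The linear homotopy shows that $v(p,\cdot)$ has degree one.

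Let $H(p)$ be the set of pairs $(\omega,S)\in\mathcal E\times C(\partial I,\mathcal E)$ with
$$\omega\in\Pi(p,\sigma_p(0),0,2|\sigma_p|,C\varepsilon),\qquad S(u)\in F(p,\sigma_p(0)+\omega(1),u)\quad(u\in\partial I).$$
The map $H$ has open graph and $(k-m)$-connected values. To fill an $l$-sphere with $l\le k-m$, fill its first component, and then use Lemma 1.3 on $D^{l+1}\times\partial I$.

Define
$$h(p,w)=\big(\tau\mapsto\sigma_p(\tau w)-\sigma_p(0),\ \ s((p,w),\cdot)|_{\partial I}\big).$$
If $v(p,w)=0$, then (3.10) shows that $|f_i(p,\sigma_p(w))|<\varepsilon$ for all $i$, and that $h(p,w)\in H(p)$. By (3.8) and Lemma 1.4, $H$ has a continuous selection $(\omega_p,S_p)$. Put
$$\sigma_p'(\tau u)=\sigma_p(0)+\omega_p(1)+S_p(u)(\tau)\qquad(u\in\partial I,\ 0\le\tau\le1).$$
On the face $u_i=\pm1$ we have $\pm f_i(p,\sigma_p'(u))>0$, so $\sigma'$ is a transversal. At $x=\sigma_p'(0)$ we have $\|f(p,x)\|<C\varepsilon$ and $\|y(p,x,u)\|\le C^2\varepsilon$. Hence $|\sigma_p'|\le4C^2\varepsilon$, and (3.9) follows.

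*Step 4: conclusion.* Take $A$ and $e$ for $f(p_0,\cdot)$ at $x_0$. A partition of unity on the unit sphere of $Y$ gives a continuous, positively homogeneous right inverse $R$ of $A$ with $\|Ry\|\le\|y\|/(e+\gamma/2)$. Hence, for some $\lambda<1$ and $r_0>0$,
$$\|f(p_0,x_0+Ry)-y\|\le\lambda\|y\|\qquad(y\in r_0I).$$
Put
$$r(p)=d(p,p_0)+\frac1{1-\lambda}\max_{y\in r_0I}\|f(p,x_0+Ry)-f(p_0,x_0+Ry)\| .$$
Over a small punctured neighbourhood $P_1$ of $p_0$, the formula $\sigma_p(w)=x_0+r(p)Rw$ defines a transversal. Its size tends to $0$ as $p\to p_0$.

Iterate (3.9). All the balls $B(x,\rho/c)$ used in the iteration lie within a fixed multiple of the initial size from $x_0$. They therefore lie in $B$ if $P_1$ is small. The centres of the successive transversals converge locally uniformly to a continuous $x(p)$, with $f(p,x(p))=0$ and $c\|x(p)-x_0\|\le4|\sigma_p|$. Set $x(p_0)=x_0$. ∎

*Remark 3.1.* By Remark 2.1, for each fixed $m$ the critical value of $\gamma/\kappa$ is $n+O(1)$ for Banach spaces and $\sqrt{2n+O(1)}$ for separable Hilbert spaces.

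## 4. APPLICATION: INVERSE MAPS AND INEQUALITIES

The inverse function theorem of [14] produces a pseudo-Lipschitz inverse. No positive bound on $\kappa/\gamma$ that is independent of the dimensions can supply a continuous branch of it.

**COROLLARY 4.1.** *Let $m\ge4$ and $0<\gamma<\kappa\sqrt{2(m-3)}$. There is a Lipschitz map $\Phi$ of a Euclidean space into Euclidean $\mathbb R^m$ which satisfies $L(\gamma,\kappa)$ everywhere and has no continuous right inverse on any neighbourhood of $\Phi(0)=0$.*

*Proof.* Take $f$ from Theorem 2.1, with $q=2$, $n=m-1$ and constants $\gamma+\eta$, $\kappa-\eta$ for small $\eta>0$. Rescale $p$ so that $f$ is $\eta$-Lipschitz in $p$, and put $\Phi(p,x)=((\gamma+\kappa)p,f(p,x))$.

If $A$ and $e$ serve for $f(p,\cdot)$ at $x$, then $(\gamma+\kappa)\mathrm{id}\oplus A$ approximates $\Phi$ with error $e+\eta\le\kappa$. Its Banach constant is $\min(\gamma+\kappa,\|A\|)\ge\gamma+e+\eta$. A continuous right inverse, restricted to $\mathbb R^n\times\{0\}$, would contradict Theorem 2.1. ∎

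The same bounds govern the passage from two strict inequalities to an equation.

**COROLLARY 4.2.** *Let $n\ge3$. Let $f:\mathbb R^n\times X\to\mathbb R$ be continuous, with every $f(p,\cdot)$ satisfying $L(\gamma,\kappa)$ on the Banach space $X$. Suppose that each of the inequalities $f<0$ and $f>0$ has a continuous solution on $\mathbb R^n$. If $\gamma>(n+2)\kappa$, then so does $f=0$. If $\gamma<(n-2)\kappa$, this can fail, even for Lipschitz $f$ and finite-dimensional $X$.*

*Proof.* The segments joining the two solutions form a transversal, and iteration of (3.9) gives a continuous zero. In the example of Theorem 2.1 we have $|f(p,s,u)-\Lambda s|\le\mathrm{const}\cdot|p|$. So both inequalities have continuous solutions, while the equation has none. ∎
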